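# Best Move Identification with Random Transpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much random transpositions reduce the number of noisy observations needed to find the best move in a minimax game. The game is the complete binary tree with $N$ move histories. Each history ends in a uniformly random one of $N^\beta$ terminal states, and the values of the states are then chosen adversarially. For $11/12\le\beta<1$, the optimal sample complexity is $N^{\alpha(\beta)+o(1)}$ with high probability. The exponent $\alpha(\beta)$ interpolates linearly between the Saks–Wigderson exponent $0.7537\ldots$ of worst-case trees and Pearl's exponent $0.6942\ldots$ of trees with independent leaves. In this range, sharing each state among $r$ histories therefore saves a factor of $r^{0.0594\ldots}$, up to $N^{o(1)}$. Among learners that discover transpositions as they search, the same exponent is optimal for every $1/2<\beta<1$.

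## 1 Introduction

Huang, Ajallooeian, Szepesvári and Müller (2017) extended fixed-confidence best move identification to minimax games with transpositions, in which many move histories may end in the same terminal state. They close with two observations. On regular games with $N$ histories, their lower bound is of order $\sqrt N$, while their upper bound is linear in the number $L$ of terminal states. They also expect that, in general, sharing terminal states makes a game easier than a tree. We ask how much easier a game becomes when the sharing is generic.

The bandit literature on game search mostly concerns trees (Teraoka et al., 2014; Garivier et al., 2016; Kaufmann and Koolen, 2017; Li et al., 2026; Nameki et al., 2026). For noiseless binary trees of depth $d$, two rates are classical. Worst-case leaves cost $\Theta(\lambda^d)$ randomized queries, where $\lambda=(1+\sqrt{33})/4$ (Snir, 1985; Saks and Wigderson, 1986; Santha, 1995). Independent leaves with the critical bias cost $\varphi^d$, where $\varphi=(1+\sqrt5)/2$ (Pearl, 1980; Tarsi, 1983). Sanyal (2024) showed that every product distribution is polynomially easier than the worst case, and Ben Daniel (2026) extended the Saks–Wigderson lower bound to all read-once formulas. These lower bounds need distinct leaves to be distinct variables. For the games studied here, we know of no earlier lower bound beyond the order $\sqrt N$, and no upper bound polynomially below $\min\{L,\lambda^d\}$.

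We let each of the $N=2^d$ histories end in a random one of $L=\lceil N^\beta\rceil$ states (Section 2). The relevant exponent is

$$\alpha(\beta)=\beta\log_2\lambda+(1-\beta)\log_2\varphi .$$

The reason is that a Boolean valuation carries only $L$ bits. This suffices to dictate the values of about $L$ nodes, so the top $\beta d$ levels can be made worst-case. The remaining levels behave as if the leaves were independent.

We first prove a lower bound for an idealized game of this form (Section 3), and then transfer it to the actual game (Section 4). The main difficulty is that the learner knows all the transpositions, so each observation informs it about $N/L$ leaves at known positions. We show that this does not improve the exponent when $\beta\ge11/12$. For learners that see a state's identity only on reaching it, we obtain the bound for all $\beta>1/2$. Next we give an evaluation algorithm that orders moves by sampled estimates of their difficulty (Section 5). It attains the exponent $\alpha(\beta)$ for every $\beta$, simultaneously for all valuations (Section 6).

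Several tools come from earlier work. Section 3 combines Santha's theorem with the inequality of O'Donnell et al. (2005) and a simulation in the style of Ben-David et al. (2022). Section 4 uses quiet planting (Krzakala and Zdeborová, 2009). It also uses closures in expanders, as do Benabbas et al. (2012) for local distributions, and Razborov (2016) and Berkholz and Nordström (2016) for hardness condensation. The cost-equalizing move order in Section 5 goes back to Saks and Wigderson (1986).

### 1.1 Notation

We write $[k]=\{1,\dots,k\}$ and $p=1/\varphi$, so that $p=1-p^2$. The product of Bernoulli$(p)$ laws, on any index set, is denoted by $\pi$. A partial assignment $\sigma$ fixes $|\sigma|$ bits and has probability $\pi(\sigma)$. For a function $w$ we put $w(\sigma)=\mathbb E_\pi[w\mid\sigma]$.

The *advantage* of a procedure between two input distributions is the total variation distance between the laws of its output. Constants $C,c>0$ may depend on the fixed parameters, but not on $d$. All statements are for sufficiently large $d$, and "with high probability" means with probability $1-o(1)$ as $d\to\infty$.

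## 2 Problem setup

Consider the complete binary tree of depth $d$, with $N=2^d$ leaves. The maximizer moves at the root and the players alternate. Fix $\beta\in(0,1)$ and let $L=\lceil N^\beta\rceil$. Each leaf $u$ is assigned a terminal state $\tau(u)\in[L]$, independently and uniformly at random. Thus a state is shared by $r=N/L$ histories on average.

A valuation $\mu\in[0,1]^L$ gives leaf $u$ the value $\mu_{\tau(u)}$. The minimax values of the two first moves are $f_1(\mu)$ and $f_2(\mu)$.

Fix a gap $\Delta\in(0,1]$ and a risk $\delta\in(0,1/4]$. An *instance* is a valuation with $|f_1(\mu)-f_2(\mu)|\ge\Delta$. As in Huang et al. (2017), the learner knows $\tau$. In each round it picks a state $i$ and observes an independent $\mathcal N(\mu_i,1)$ sample. After $T$ rounds it stops and names a move. It is *admissible* if, on every instance, it stops almost surely and errs with probability at most $\delta$. We study

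$$\mathcal C(\tau)=\inf_{\text{admissible learners}}\ \sup_{\text{instances }\mu}\ \mathbb E_\mu[T].$$

In particular, the valuation may depend on $\tau$.

**Table learners.** A search program with a transposition table is not given $\tau$ in advance. Accordingly, a *table learner* picks a leaf $u$ in each round, is told $\tau(u)$, and receives a sample from that state. We require it to be admissible for every $\tau$. A learner that knows $\tau$ can imitate a table learner.

**Boolean valuations.** Let $g_h$ be the complete binary NAND tree of height $h$. By De Morgan's laws, an alternating min–max tree on bits equals $g_h$ after possibly complementing all inputs and possibly complementing the output. We make this translation once, and use NAND values whenever the input is Boolean. A vector $x\in\{0,1\}^L$ induces the leaf values $x\circ\tau$. If the two children of the root then have different values, $x$ corresponds to an instance with gap $1$. When the leaves have law $\pi$, every node has value $1$ with probability $p$.

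## 3 Lower bound: Independent blocks

Throughout Sections 3 and 4, fix $\epsilon\in(0,\beta/4)$ and put

$$\gamma=\lceil1/\epsilon\rceil,\quad t=11\gamma,\quad m=\lfloor(\beta-3\epsilon)d\rfloor,\quad k=d-m,\quad Q=\lambda^m\varphi^k/d^3 .$$

The $M=2^m$ subtrees rooted at depth $m$ are called *blocks*. Each has $n=2^k$ leaves. Note that $M\le LN^{-3\epsilon}$ and $Q\ge N^{\alpha(\beta)-\epsilon}$.

We need to force the value of a block in a way that no $t$ of its leaves can reveal. The next lemma provides this. Its proof uses the standard duality between limited independence and low-degree polynomials (see, e.g., Benjamini et al., 2012). All proofs are in the appendices.

**Lemma 1 (Hiding densities).** *There are a constant $h_0$ and nonnegative functions $\omega^0,\omega^1$ on $\{0,1\}^B$, $B=2^{h_0}$, such that $\omega^b$ vanishes outside $g_{h_0}^{-1}(b)$, and $\omega^b(\sigma)=1$ whenever $|\sigma|\le t$.*

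For leaf values $y\in\{0,1\}^n$ of a block, define $w^b(y)$ by applying $\omega^b$ to the values of the $B$ nodes lying $h_0$ levels below the root of the block. Then:

- **(W1)** $0\le w^b\le C$, and $w^b(y)=0$ unless $g_k(y)=b$.
- **(W2)** $w^b(\sigma)=1$ whenever $\sigma$ fixes at most $t$ leaves.
- **(W3)** Under $\pi(\cdot\mid\sigma)$ with $|\sigma|\le t$, resampling one free leaf changes $w^b$ by at most $C\varphi^{-k}$ in expected absolute value.

For (W2), the $B$ node values are independent given $\sigma$, and all but at most $t$ of them are Bernoulli$(p)$. For (W3), a change requires the $k-h_0$ siblings along the leaf's path to all have value $1$. This has probability $p^{k-h_0}$ under $\pi$, and conditioning on $\sigma$ multiplies it by at most $3^t$.

In the idealized game, a vector $z\in\{0,1\}^M$ of block values is hidden. A *prober* is a randomized procedure with two operations:

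- It may *open* a block, once. In doing so it assigns values of its own choice to at most $t$ leaves of that block.
- It may *read* an unassigned leaf of an open block $j$. Let $\sigma_j$ be the current assignment of the block, and let $\sigma_jb$ be its extension by the answer $b$. The answer is $b$ with probability $\pi(b)\,w^{z_j}(\sigma_jb)/w^{z_j}(\sigma_j)$.

**Proposition 2.** *There are distributions $\zeta_1,\zeta_2$ on $\{0,1\}^M$ with the following properties.*

1. *If the block values lie in the support of $\zeta_i$, then child $i$ of the root has value $1$ and the other child has value $0$.*
2. *Every prober making at most $Q$ reads has advantage $O(1/d)$ between $z\sim\zeta_1$ and $z\sim\zeta_2$.*

## 4 Lower bound for games with random transpositions

In the actual game, all blocks draw on the same $L$ bits. We plant the block values $z$ by reweighting $x$. Write $(x\circ\tau)_j$ for the leaf values in block $j$, and put

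$$\psi_j(x)=w^{z_j}\big((x\circ\tau)_j\big)-1,\qquad W_z(x)=\prod_{j\in[M]}(1+\psi_j(x))=\sum_{J\subseteq[M]}\ \prod_{j\in J}\psi_j(x).$$

By (W1), $W_z(x)\ge0$, and $W_z(x)>0$ only if the block values under $x$ are $z$. Let $W_z^{\le s}$ and $W_z^{>s}$ be the parts of the sum with $|J|\le s$ and $|J|>s$. Writing $\bar x$ for the fraction of ones in $x$, let

$$\mathcal X=\{x:\ |\bar x-p|\le N^{-\epsilon}/\sqrt n\}.$$

**Lemma 3 (High-order terms).** *Let $\mathsf P$ be either $\pi(\cdot\mid\sigma)$ for a fixed $\sigma$ with $|\sigma|\le LN^{-3\epsilon}$, or the uniform law on vectors with $\lfloor pL\rfloor$ ones. For every $z$ and every integer $s\ge0$,*

$$\mathbb E_\tau\Big[\big(\mathbb E_{\mathsf P}[\mathbf 1_{\mathcal X}W_z^{>s}]\big)^2\Big]\le N^{-8(s+1)}+\exp(-LN^{-2\epsilon}/4).$$

The case $s=0$ says that planting hardly changes the law of $\tau$. This is enough for table learners.

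**Theorem 4 (Lower bound for table learners).** *Let $\beta\in(1/2,1)$ and $\eta>0$. For every table learner, with high probability over $\tau$, some instance has $\mathbb E_\mu[T]\ge N^{\alpha(\beta)-\eta}$.*

A learner that knows $\tau$ can choose states that occur in many useful places. To limit this, consider a set $S$ of states and a set $J$ of blocks, and list the leaves of these blocks in any order. Call a leaf a *repeat* if its state lies in $S$ or has appeared earlier in the list. With $\tau(J)$ denoting the set of states occurring in $J$, the number of repeats is

$$\operatorname{rep}(S,J)=|S|+n|J|-|S\cup\tau(J)|.$$

For the rest of this section, let $s=\lfloor LN^{-3\epsilon}/n^2\rfloor$.

**Lemma 5 (Few repeats).** *With high probability, $\operatorname{rep}(S,J)\le\gamma(|S|+|J|)$ for all $S,J$ with $|S|+|J|\le3s$.*

On this event, a prober reproduces the low-order part of the planted measure exactly.

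**Lemma 6 (Simulation).** *Suppose $\tau$ satisfies the conclusion of Lemma 5. Every deterministic decision tree on $x$ of depth $q\le s/(1+2\gamma)$ can be refined, by inserting queries, to a tree of depth at most $(1+2\gamma)q$ with the following property. There is a prober making at most $(1+2\gamma)q$ reads which, for every $z$, outputs each final assignment $\sigma$ of the refined tree with probability $\pi(\sigma)\,\mathbb E_\pi[W_z^{\le s}\mid\sigma]$.*

Lemma 3 is strong enough to remove the high-order part for all $\sigma$ at once. This gives our main lower bound.

**Theorem 7 (Lower bound).** *Let $\beta\in(2/3,1)$ and $\eta>0$. With high probability,*

$$\mathcal C(\tau)\ge N^{\min\{\alpha(\beta),\,3\beta-2\}-\eta}.$$

Since $\alpha(11/12)=0.7487\ldots<3/4$, the minimum equals $\alpha(\beta)$ for all $\beta\ge11/12$.

## 5 Upper bound

This section concerns an arbitrary Boolean input to the NAND tree. Fix $\epsilon>0$ and $\theta\in(\varphi,\lambda)$, and put $a=(\lambda/\theta)^2\in(1,1.09)$ and $A=2/\lambda=\lambda-\tfrac12$.

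Let SCAN be left-to-right evaluation: it evaluates the left child, and evaluates the right child only if the left one has value $1$. A node of height $h$ is *slow* if SCAN, started there, reads more than $N^\epsilon\theta^h$ leaves. Slowness can be tested with that many reads. Leaves are never slow.

Slow nodes need not be spread evenly, so our algorithm measures where they are. For a node $v$ of height $h$, let $\rho_i(v)$ be the fraction of slow nodes among its descendants at distance $i$, and define

$$U(v)=1+\sum_{i=0}^h a^i\rho_i(v).$$

The estimate $\widehat U(v)$ replaces each $\rho_i(v)$ by the fraction of slow nodes among $\lceil d^4a^{2i}\rceil$ independent, uniformly random descendants at distance $i$. For $u_1,u_2>0$ and $\kappa\in[0,1]$, put

$$F(u_1,u_2,\kappa)=\max\{Au_1+\kappa u_2,\ Au_2+(1-\kappa)u_1\}.$$

> **Algorithm 1: EVAL$(v)$**
>
> 1. Test whether $v$ is slow. If it is not, return the value found by SCAN.
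> 2. For the children $v_1,v_2$ of $v$, compute $\hat u_i=\widehat U(v_i)^{1/2}$.
> 3. Choose $\kappa$ minimizing $F(\hat u_1,\hat u_2,\kappa)$. Put $v_2$ first with probability $\kappa$, and $v_1$ first otherwise.
> 4. Call EVAL on the first child. If it returns $0$, return $1$. Otherwise return $1$ minus the result of EVAL on the second child.

**Lemma 8 (Move ordering).** *For all $u_1,u_2>0$, $\ \min_\kappa F(u_1,u_2,\kappa)\le\lambda\sqrt{(u_1^2+u_2^2)/2}$.*

**Theorem 9 (EVAL upper bound).** *EVAL always terminates with the correct value. If each level of the tree has at most $L$ slow nodes, then its expected number of reads, from any node, is at most*

$$Cd^6N^\epsilon\,\theta^d(\lambda/\theta)^{\log_2L}.$$

## 6 Best move identification with random transpositions

There are only $2^L$ Boolean valuations. This is few enough for all of them to meet the hypothesis of Theorem 9.

**Lemma 10 (Few slow nodes).** *With high probability over $\tau$, for every $x\in\{0,1\}^L$, the input $x\circ\tau$ has at most $L$ slow nodes on each level.*

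Running EVAL on thresholded empirical means gives a learner for real values and noisy observations.

**Theorem 11 (Upper bound).** *Let $\beta\in(0,1)$ and $\eta>0$. There is a table learner such that, with high probability over $\tau$, every instance has $\mathbb E_\mu[T]\le N^{\alpha(\beta)+\eta}$.*

Theorems 4, 7 and 11 together give the following.

**Corollary 12.** *For $\beta\in[11/12,1)$, with high probability,*

$$\mathcal C(\tau)=N^{\alpha(\beta)+o(1)}=\lambda^d\,r^{-\log_2(\lambda/\varphi)}\,N^{o(1)},\qquad\log_2(\lambda/\varphi)=0.0594\ldots$$

*For table learners, $\alpha(\beta)$ is the optimal exponent for every $\beta\in(1/2,1)$.*

**Remark 13.** Both bounds of Huang et al. (2017) miss this rate by a polynomial factor. Their hardness measure $H(\mu)$, in either version, is at least $L$ for $\mu\in[0,1]^L$. Their lower bound $\tau^*(\mu)$ is $O(\sqrt N)$ on every instance. Indeed, take a lower proof set attaining the value of the better move and an upper proof set attaining the value of the other, each with $O(\sqrt N)$ states. Every significant departure changes one of these states by at least $\Delta/2$, so a constant allocation on each of them is feasible.

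## 7 Discussion and Conclusions

**Where does the saving come from?** Generic sharing does make the problem polynomially easier, as Huang et al. expected. However, our count of EVAL's reads takes no credit for meeting a state twice. The whole saving comes from the adversary having fewer valuations to choose from. For $\beta\ge11/12$, reusing observations and knowing the transpositions in advance are together worth at most a further factor of $N^{o(1)}$.

**Designed transpositions.** The randomness of $\tau$ matters. For even $h$, in each subtree of height $h$, assign one state to all leaves of a minimal upper proof set and a minimal lower proof set. Give all other leaves states of their own. Each such subtree then has the value of its shared state, so the game reduces to a tree of depth $d-h$. No state is shared by more than $R=2^{h/2+1}$ histories, yet the Saks–Wigderson cost falls by $\lambda^h=\Theta(R^{1.507\ldots})$.

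**The remaining gap.** We have not determined $\mathcal C(\tau)$ for $\beta<11/12$. Its exponent cannot always be $\alpha(\beta)$: a learner that knows $\tau$ can sample every state, and $\beta<\alpha(\beta)$ for $\beta<0.738$. By Theorem 4, knowing the transpositions is thus worth a polynomial factor when $1/2<\beta<0.738$. We conjecture that the exponent of $\mathcal C(\tau)$ is $\min\{\beta,\alpha(\beta)\}$ for all $\beta$. We have also kept $\Delta$ and $\delta$ fixed, and make no claim about the optimal dependence on them.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Let $y\sim\pi$, and obtain $y'$ by resampling each bit with probability $1/2$. The covariances $c_h=\operatorname{Cov}(g_h(y),g_h(y'))$ satisfy

$$c_0=p(1-p)/2,\qquad c_{h+1}=(p^2+c_h)^2-p^4=c_h(2p^2+c_h).$$

Since $2p^2+c_0<0.89$, we have $c_h\to0$. In the orthonormal product basis for $\pi$, $c_h=\sum_{S\ne\emptyset}2^{-|S|}\hat g_h(S)^2$. So the Fourier weight of $g_h$ on degrees $1,\dots,2t$ tends to zero. Let $I$ be the indicator of $\{g_h=b\}$, and note that $\mathbb E I\ge0.38$. Uniformly over polynomials $R$ of degree at most $2t$,

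$$\mathbb E[IR]=\mathbb E[I]\,\mathbb E[R]+o(1)\|R\|_2\qquad(h\to\infty).\tag{1}$$

It suffices to find $\omega\ge0$, supported on $\{I=1\}$, with $\mathbb E[\omega P]=\mathbb E[P]$ for all $P$ of degree at most $t$. If there is none, Farkas' lemma gives such a $P$ with $IP\ge0$ and $\mathbb E P<0$. Normalize it so that $\|P\|_2=1$.

By hypercontractivity (O'Donnell, 2014, Chapter 10), $\mathbb E P^4$ is bounded by a constant depending only on $t$ and $p$. Applying (1) to $P$ and to $P^2$ gives $\mathbb E[IP]\le o(1)$ and $\mathbb E[IP^2]\ge1/3$. For large $h$, this contradicts Hölder's inequality $\mathbb E[IP^2]\le\mathbb E[IP]^{2/3}\,\mathbb E[P^4]^{1/3}$. ∎

We use two known results. The first is the theorem of Santha (1995): computing $g_h$ with error at most $1/3$ on every input requires $\Omega(\lambda^h)$ randomized queries. The second is a form of the inequality of O'Donnell et al. (2005), whose short proof we recall.

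**Lemma 14.** *Let $y$ have a product law, and suppose that resampling any one coordinate changes $w(y)$ by at most $\iota$ in expected absolute value. If a decision tree makes $\ell$ queries, possibly a random number, and ends at the assignment $\sigma$, then*

$$\mathbb E\big|\mathbb E[w\mid\sigma]-\mathbb Ew\big|\le\iota\,\mathbb E\ell .$$

**Proof.** Obtain $y^{[i]}$ from $y$ by replacing the first $i$ queried coordinates with those of an independent copy. Given $\sigma$, the vector $y^{[\ell]}$ has the original product law. So the left side is at most $\mathbb E|w(y)-w(y^{[\ell]})|$. Given the first $i-1$ answers, $y^{[i-1]}$ has the product law, and $y^{[i]}$ resamples one specified coordinate of it. Hence step $i$ contributes at most $\iota\,\mathbb P(\ell\ge i)$. Sum over $i$. ∎

**Proof of Proposition 2.** We simulate the prober by an algorithm that queries few coordinates of $z$.

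*The simulation.* Each block uses its own coins. Suppose block $j$ is opened with the assignment $\sigma^0$. For extensions $\sigma$ of $\sigma^0$, put

$$\nu^b(\sigma)=\pi(\sigma\mid\sigma^0)\,w^b(\sigma),\qquad\underline\nu=\min\{\nu^0,\nu^1\}.$$

By (W2), $\underline\nu(\sigma^0)=1$. Also $\underline\nu(\sigma0)+\underline\nu(\sigma1)\le\underline\nu(\sigma)$.

While $z_j$ is unqueried, answer a read by $b$ with probability $\underline\nu(\sigma b)/\underline\nu(\sigma)$, and with the remaining probability query $z_j$. Once $z_j$ is known, answer the pending read and all later ones with probabilities proportional to $\nu^{z_j}(\sigma b)-\underline\nu(\sigma b)$.

By induction on the reads, $\sigma$ is reached with $z_j$ unqueried with probability $\underline\nu(\sigma)$, and with $z_j$ queried with probability $\nu^{z_j}(\sigma)-\underline\nu(\sigma)$. The simulation is therefore exact.

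*Its cost.* Fix $z$, $j$, the prober's coins and the coins of all other blocks. If block $j$ is opened, then $\sigma^0$ is now determined, and the reads in block $j$ form a deterministic decision tree. Let $\sigma$ be its final assignment, and let $\mathbb E_0$ refer to $\pi(\cdot\mid\sigma^0)$. The probability of querying $z_j$ is

$$\mathbb E_0\big[(w^{z_j}(\sigma)-w^{1-z_j}(\sigma))_+\big].\tag{2}$$

Stop this tree early as soon as $w^{z_j}$ of the current assignment falls below $1/2$. Call the final assignment of the stopped tree $\sigma'$. After an early stop, the conditional expectation of the integrand in (2) is at most $w^{z_j}(\sigma')\le|w^{z_j}(\sigma')-1|$. Otherwise $\sigma'=\sigma$. So (2) is at most

$$\mathbb E_0|w^0(\sigma')-1|+\mathbb E_0|w^1(\sigma')-1|\le C\varphi^{-k}\,\mathbb E_0[\text{number of reads of the stopped tree}],$$

by (W2), (W3) and Lemma 14.

The stopped tree reads only at assignments where $w^{z_j}\ge1/2$. The actual process reaches each of these with at least half of its probability under $\pi(\cdot\mid\sigma^0)$. Hence (2) is at most $2C\varphi^{-k}$ times the actual expected number of reads in block $j$. Average over the fixed coins and sum over $j$. For every $z$, the simulation makes $O(Q\varphi^{-k})=O(\lambda^m/d^3)$ queries in expectation.

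*The distributions.* Let $D=\lfloor c\lambda^m/d^2\rfloor$ with $c$ small. Suppose a randomized $D$-query algorithm accepted every $1$-input of $g_{m-1}$ with probability at least $1/d$ higher than every $0$-input. Then $O(d^2)$ repetitions would compute $g_{m-1}$ with bounded error, contradicting Santha's theorem. By the minimax theorem, there are thus distributions $\xi_b$ on $g_{m-1}^{-1}(b)$ between which every $D$-query algorithm has advantage at most $1/d$.

Put $\zeta_1=\xi_1\times\xi_0$ and $\zeta_2=\xi_0\times\xi_1$. Passing through $\xi_0\times\xi_0$ shows that $D$ queries give advantage at most $2/d$ between these. By Markov's inequality, the simulation exceeds $D$ queries with probability $O(1/d)$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 3.** Fix $x,x'\in\mathcal X$ satisfying

$$\Big|\frac1L\sum_ix_ix_i'-p^2\Big|\le N^{-\epsilon}.\tag{3}$$

In block $j$, let $(V_i,V_i')$, $i\in[B]$, be the values under $x$ and $x'$ of the nodes to which $\omega^{z_j}$ is applied. Over the randomness of $\tau$, these $B$ pairs are independent and identically distributed.

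Under $x$, the leaves are independent Bernoulli$(\bar x)$ variables. Pinsker's inequality gives $|\mathbb EV_i-p|\le C\sqrt n\,|\bar x-p|\le CN^{-\epsilon}$, and likewise for $V_i'$.

The bits $x_{\tau(u)}$ and $x'_{\tau(u)}$ have correlation coefficient $\varrho=O(N^{-\epsilon})$. The orthonormal product bases for the two leaf vectors satisfy $\mathbb E[\chi_S\chi'_{S'}]=\varrho^{|S|}\mathbf 1\{S=S'\}$, so $|\operatorname{Cov}(V_i,V_i')|\le|\varrho|$. Thus the law of $(V_i,V_i')$ is that of two independent Bernoulli$(p)$ bits, plus a signed error measure of norm $O(N^{-\epsilon})$.

Expand the $B$-fold product of this law, and integrate $(\omega^{z_j}(V)-1)(\omega^{z_j}(V')-1)$ against each term. A term with at most $t$ error factors contributes zero by Lemma 1: integrate first over the coordinates of $V$ that carry no error factor. The other terms contribute $O(N^{-\epsilon(t+1)})$ in total. The same argument applies to $\omega^{z_j}(V)-1$ alone. Since $\epsilon t\ge11$,

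$$|\mathbb E_\tau\psi_j(x)|\le N^{-10},\qquad|\mathbb E_\tau[\psi_j(x)\psi_j(x')]|\le N^{-10}.\tag{4}$$

The first bound needs only $x\in\mathcal X$.

Different blocks are independent under $\tau$, and at most $(3M)^i$ pairs $(J,J')$ have $|J\cup J'|=i$. Therefore

$$\big|\mathbb E_\tau[W_z^{>s}(x)W_z^{>s}(x')]\big|\le\sum_{i>s}(3MN^{-10})^i\le N^{-8(s+1)}.$$

Now write the square in the lemma as an expectation over independent $x,x'\sim\mathsf P$. The mean of $L^{-1}\sum_ix_ix_i'$ is within $N^{-\epsilon}/2$ of $p^2$. By Hoeffding's inequality, for independent variables or for sampling without replacement, (3) fails with probability at most $2\exp(-LN^{-2\epsilon}/2)$. On that event use $|W_z^{>s}|\le C^M$. Since $M\le LN^{-3\epsilon}$, its contribution is at most $\exp(-LN^{-2\epsilon}/4)$. ∎

**Proof of Theorem 4.** Take $\epsilon<\min\{\eta,\beta-1/2\}$. Let $\mathsf P$ be uniform on vectors with $\lfloor pL\rfloor$ ones. All of them lie in $\mathcal X$. Consider the measure

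$$\mathsf Q_z(x,\tau)=\mathsf P(x)\,\mathbb P(\tau)\,W_z(x).$$

By Lemma 3 with $s=0$, its $\tau$-marginal is within $o(1)$ of the uniform law in $L^1$, uniformly in $z$. In particular its mass is $1+o(1)$, and we normalize it.

Under $\mathsf Q_z$, the leaf vector $y=x\circ\tau$ is independent of $x$ and has independent blocks. The law of block $j$ is the product of Bernoulli$(\bar x)$ laws, reweighted by $w^{z_j}$. By (4), its normalizing constant is within $N^{-10}$ of $1$. Given $x$ and $y$, the states $\tau(u)$ are independent, and $\tau(u)$ is uniform on $\{i:x_i=y_u\}$.

Since $w^{z_j}\le C$ and $|\bar x-p|\le1/L$, the law of block $j$ is within squared Hellinger distance $O(n/L^2)$ of $w^{z_j}\pi$. Summed over blocks this is $O(N/L^2)=o(1)$.

So, up to $o(1)$ in total variation, a prober can simulate a table learner under $\mathsf Q_z$. It draws $x$ and opens all blocks with empty assignments. At the first visit to a leaf $u$, it reads $y_u$ and draws $\tau(u)$. It generates the observation noise itself. Let $\mathsf Q_i=\mathbb E_{z\sim\zeta_i}\mathsf Q_z$. By Proposition 2, any procedure with a table learner's access and at most $Q$ rounds has advantage $o(1)$ between $\mathsf Q_1$ and $\mathsf Q_2$. These two laws are supported on instances with opposite best moves.

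Let $\mathcal G$ be the set of $\tau$ for which the given learner has $\sup_\mu\mathbb E_\mu[T]\le Q/(10d)$. Run the learner $d$ times independently, cutting each run off after $Q/d$ rounds. Output a move if more than half of the runs return it, and otherwise toss a fair coin.

For every $\tau$, a wrong majority has probability $o(1)$, because $\delta\le1/4$. For $\tau\in\mathcal G$, each run is correct with probability at least $0.65$, so the output is correct with probability $1-o(1)$. Under each $\mathsf Q_i$, the success probability is thus at least $\frac12+\frac12\mathbb P(\mathcal G)-o(1)$. It follows that $\mathbb P(\mathcal G)=o(1)$. Finally, $Q/(10d)\ge N^{\alpha(\beta)-\eta}$. ∎

**Proof of Lemma 5.** Fix $S,J$ with $|S|+|J|=i$, where $1\le i\le3s$. Expose the states of the at most $ni$ leaves one at a time. Each leaf is a repeat with conditional probability at most $ni/L$. Hence

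$$\mathbb P(\operatorname{rep}(S,J)\ge\gamma i)\le\binom{ni}{\gamma i}\Big(\frac{ni}L\Big)^{\gamma i}\le\Big(\frac{en^2i}L\Big)^{\gamma i}\le(9N^{-3\epsilon})^{\gamma i}\le N^{-2i}.$$

There are at most $(2N)^i$ such pairs. Summing over $i$ gives $O(1/N)$. ∎

**Proof of Lemma 6.** Let $S$ be the set of states queried so far by the original tree. We maintain a set $G$ of open blocks. Both sets are initially empty.

*The closure.* Whenever $S$ grows, replace $G$ by a maximizer of

$$\operatorname{rep}(S,G')-2\gamma|G'|\qquad\text{over }G'\supseteq G,\ |G'|\le2s,$$

breaking ties by a fixed rule. At the start, the empty set is a maximizer by Lemma 5. Since $\operatorname{rep}$ is nondecreasing in $S$, the maximum stays nonnegative. Lemma 5 then gives $2\gamma|G|\le\gamma(|S|+|G|)$, so $|G|\le|S|\le s$. By maximality, every $J$ disjoint from $G$ with $|J|\le s$ satisfies

$$\operatorname{rep}(S,G\cup J)-\operatorname{rep}(S,G)\le2\gamma|J|.\tag{5}$$

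Call a leaf *tied* with respect to $(S,G\cup J)$ if its state lies in $S$ or is carried by another leaf of $G\cup J$. List the leaves of $G$ before those of $J$. The left side of (5) then counts the repeats in $J$. A tied leaf of $J$ is either a repeat or the first occurrence of a state that is repeated later in $J$. So $J$ has at most twice as many tied leaves as repeats. Adding one state to $S$ creates at most one new repeat. As $4\gamma+2\le t$, we obtain:

$(\ast)$ *Let $S'$ be $S$, or $S$ with one state added. Every nonempty $J$ disjoint from $G$, with $|J|\le s$, contains a block having at most $t$ leaves tied with respect to $(S',G\cup J)$.*

*The refined tree.* Suppose the original tree queries a new state $i$. Let $S'=S\cup\{i\}$, and let $G'$ be the new maximizer. Apply $(\ast)$ to $G'\setminus G$, put the resulting block last, remove it, and repeat. This orders the new blocks as $j_1,\dots,j_\ell$ so that each $j_b$ has at most $t$ leaves tied with respect to $(S',G\cup\{j_1,\dots,j_b\})$.

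The refined tree first reveals $x_i$. Then, for $b=1,\dots,\ell$, it reveals the values of the states at those tied leaves of $j_b$, and declares $j_b$ open. States already revealed are skipped. The following properties hold throughout.

1. An unrevealed state is carried by at most one leaf of the open blocks.
2. When a block is opened, at most $t$ of its leaves carry revealed states. Indeed, a revealed state lies in $S'$ or is carried by two leaves of $G\cup\{j_1,\dots,j_b\}$, so any such leaf is tied.
3. At most $(1+2\gamma)q$ states are revealed. Indeed, each revealed state outside $S$ causes a repeat in $G$, and $\operatorname{rep}(S,G)\le2\gamma|S|$.

*The prober.* The prober follows the refined tree. To reveal a state carried by a leaf of an open block, it reads that leaf, which is unique by property 1. To reveal any other state, it tosses a Bernoulli$(p)$ coin. It opens each block with the values already revealed, as property 2 allows. By (W2) and telescoping, it reaches a final assignment $\sigma$, with open set $G$, with probability

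$$\pi(\sigma)\prod_{j\in G}w^{z_j}(\sigma_j),$$

where $\sigma_j$ is the assignment that $\sigma$ induces on block $j$.

*The low-order terms.* It remains to show that this product over $G$ equals $\mathbb E_\pi[W_z^{\le s}\mid\sigma]$. Take $J\not\subseteq G$ with $|J|\le s$. By $(\ast)$, some $j\in J\setminus G$ has at most $t$ leaves tied with respect to $(S,G\cup J)$. Its other leaves carry distinct, unrevealed states that occur in no other block of $J$. Integrating over these states first and using (W2) gives $\mathbb E_\pi[\prod_{j'\in J}\psi_{j'}\mid\sigma]=0$.

Since $|G|\le s$, the remaining terms sum to $\mathbb E_\pi[\prod_{j\in G}(1+\psi_j)\mid\sigma]$. By property 1, this equals $\prod_{j\in G}w^{z_j}(\sigma_j)$. ∎

**Proof of Theorem 7.** Take $\epsilon$ with $10\epsilon<\min\{\eta,3\beta-2\}$. Since $n\le2N^{1-\beta+3\epsilon}$, we have $s\ge N^{3\beta-2-10\epsilon}$. Define the nonnegative measure

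$$\mathsf M_z(x)=\pi(x)\,\mathbf 1_{\mathcal X}(x)\,W_z(x).$$

For every $\sigma$ with $|\sigma|\le s$,

$$\frac{\mathsf M_z(\sigma)}{\pi(\sigma)}-\mathbb E_\pi[W_z^{\le s}\mid\sigma]=\mathbb E_\pi[\mathbf 1_{\mathcal X}W_z^{>s}\mid\sigma]-\mathbb E_\pi[\mathbf 1_{\mathcal X^c}W_z^{\le s}\mid\sigma].\tag{6}$$

Consider the last term. We have $|W_z^{\le s}|\le(1+CM)^s\le N^{2s}$. Conditioning on $\sigma$ moves the mean of $\bar x$ by at most $s/L$, so Hoeffding's inequality gives

$$\pi(\mathcal X^c\mid\sigma)\le2\exp\big(-LN^{-2\epsilon}/(2n)\big)\le2\exp(-sN^\epsilon/2).$$

The last term of (6) is therefore $o(1)$, uniformly in $\tau$, $z$ and $\sigma$.

Let $\operatorname{err}(z,\tau)$ be the maximum, over $|\sigma|\le s$, of the absolute value of the first term on the right of (6). There are at most $(2L+1)^s\le N^{2s}$ such $\sigma$. By Lemma 3 and $s\le LN^{-3\epsilon}$,

$$\mathbb E_\tau[\operatorname{err}(z,\tau)^2]\le N^{2s}\big(N^{-8(s+1)}+\exp(-LN^{-2\epsilon}/4)\big)=o(1).$$

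The distributions $\zeta_1,\zeta_2$ do not depend on $\tau$. So, with high probability, $\tau$ satisfies Lemma 5 and $\mathbb E_{z\sim\zeta_i}\operatorname{err}(z,\tau)=o(1)$ for $i=1,2$. Fix such a $\tau$, and put

$$\mathsf M_i=\mathbb E_{z\sim\zeta_i}\mathsf M_z,\qquad q=\big\lfloor\min\{Q,s\}/(1+2\gamma)\big\rfloor.$$

Take any decision tree of depth $q$, possibly depending on $\tau$, and refine it by Lemma 6. Multiply (6) by $\pi(\sigma)$, sum the absolute values over the final assignments, and average over $z\sim\zeta_i$. This shows that the measure $\mathsf M_i$ on final assignments is within $o(1)$, in $L^1$, of the prober's output law, uniformly over trees.

In particular $\mathsf M_i$ has mass $1+o(1)$, and we normalize it. By Proposition 2, every deterministic, and hence every randomized, decision tree of depth $q$ has advantage $o(1)$ between $\mathsf M_1$ and $\mathsf M_2$.

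These two laws are supported on instances with opposite best moves. Suppose an admissible learner has $\sup_\mu\mathbb E_\mu[T]\le q/10$, and cut it off after $q$ rounds. It can be run by a randomized decision tree of depth $q$ that adds the Gaussian noise itself. It is correct with probability at least $0.65$ under both laws, so its advantage is at least $0.3$. This contradiction shows that $\mathcal C(\tau)\ge q/10$, which gives the stated bound. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 8.** By homogeneity, assume $u_1^2+u_2^2=2$. Then $v=u_1+u_2$ lies in $[\sqrt2,2]$. Note that $\sqrt2A<\lambda$, because $\lambda^2=2.843\ldots>2\sqrt2$.

Suppose the two expressions in $F$ agree at some $\kappa\in[0,1]$. Their common value is their average with weights proportional to $u_1$ and $u_2$, namely

$$\frac{2A+u_1u_2}{v}=\frac{2A-1}{v}+\frac v2 .$$

This is convex in $v$. It equals $\sqrt2A$ at $v=\sqrt2$, and $A+\frac12=\lambda$ at $v=2$.

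Otherwise one expression is the larger on all of $[0,1]$, say the first. Then $\kappa=0$ gives $F=Au_1\le\sqrt2A$. ∎

**Proof of Theorem 9.** Termination and correctness are immediate. At a node of height $h$, Steps 1 and 2 make at most

$$N^\epsilon\theta^h+2\sum_{i<h}\lceil d^4a^{2i}\rceil N^\epsilon\theta^{h-1-i}\le\Gamma\theta^h,\qquad\Gamma=Cd^4N^\epsilon,$$

reads, because $a^2<1.2<\theta$.

Each estimate $\widehat U$ is unbiased and has variance at most $d^{-3}$. By Chebyshev's inequality it is within $1/d$ of $U$, except with probability $1/d$. Since $U\ge1$, this also bounds the relative error.

Let $v$ be slow, with children $v_1,v_2$. Put $u_i=\sqrt{U(v_i)}$ and $\bar u=\sqrt{(u_1^2+u_2^2)/2}$. From the definition, $U(v)=2+a(\bar u^2-1)\ge a\bar u^2$. Equivalently,

$$\lambda\bar u\le\theta\sqrt{U(v)}.\tag{7}$$

We show by induction that the expected cost at a node $v$ of height $h$ is at most $b_h\theta^h\sqrt{U(v)}$ if $v$ has value $1$, and at most $A$ times this if $v$ has value $0$. Here $b_0=\Gamma$ and $b_h=(1+C/d)b_{h-1}+\Gamma$.

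The claim is clear if $v$ is not slow. If $v$ is slow, measure the expected cost of Step 4 in units of $b_{h-1}\theta^{h-1}$.

- If $v$ has value $0$, both children have value $1$. The cost is at most $u_1+u_2\le2\bar u=A\lambda\bar u$.
- If $v$ has value $1$, the children have values $(0,1)$, $(1,0)$ or $(0,0)$. Given $\kappa$, the cost is at most $Au_1+\kappa u_2$, $Au_2+(1-\kappa)u_1$ or $A\max\{u_1,u_2\}$, respectively. Each of these is at most $F(u_1,u_2,\kappa)$.

In the second case, if both estimates are accurate, Lemma 8 gives $F(u_1,u_2,\kappa)\le(1+C/d)\lambda\bar u$. The estimates fail with probability at most $2/d$, and then $F\le C\bar u$. So the expected cost is at most $(1+C/d)\lambda\bar u$. In both cases, (7) and the bound on Steps 1 and 2 complete the induction.

It follows that $b_h\le Cd\,\Gamma$ for $h\le d$. By hypothesis, $\rho_i(v)\le\min\{1,L2^{-i}\}$. As $1<a<2$, this gives $a^i\rho_i(v)\le a^{\log_2L}$. Hence $\sqrt{U(v)}\le C\sqrt d\,(\lambda/\theta)^{\log_2L}$, and the bound follows. ∎

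## Appendix D. Proofs for Section 6

**Proof of Lemma 10.** Let $X_h$ be the number of reads of SCAN at height $h$ when the leaves are independent Bernoulli$(p_0)$. We claim that, for each fixed integer $\ell\ge1$,

$$\mathbb EX_h^\ell\le C_\ell\,\theta^{\ell h}\qquad\text{for all }h\text{ and all }p_0\in[0,1].\tag{8}$$

The case $\ell=1$ is a uniform version of Pearl's calculation. With $p_{i+1}=1-p_i^2$, we have $\mathbb EX_h=\prod_{i<h}(1+p_i)$. The map $p_i\mapsto p_{i+2}$ is increasing, and its fixed points in $[0,1]$ are $0$, $p$ and $1$. At these points, the two-step factor $(1+p_i)(2-p_i^2)$ equals $2$, $\varphi^2$ and $2$. So it is below $\theta^2$ on an open neighborhood of them.

Outside this neighborhood, $|p_{i+2}-p_i|$ is at least a positive constant. The sequence $p_0,p_2,\dots$ is monotone, so only a bounded number of its terms lie outside. This proves (8) for $\ell=1$.

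For $\ell\ge2$, $X_{h+1}$ is at most the sum of two independent copies of $X_h$. By induction on $\ell$,

$$\mathbb EX_{h+1}^\ell\le2\,\mathbb EX_h^\ell+\sum_{0<i<\ell}\binom\ell i\mathbb EX_h^i\,\mathbb EX_h^{\ell-i}\le2\,\mathbb EX_h^\ell+C\theta^{\ell h}.$$

Since $\theta^\ell>2$, (8) follows.

Now fix $x$. Over the randomness of $\tau$, the leaves are independent Bernoulli$(\bar x)$. By (8) with $\ell>1/\epsilon$ and Markov's inequality, each node is slow with probability at most $1/N$. These events are independent within a level. So a given level has at least $L$ slow nodes with probability at most $\binom NLN^{-L}\le1/L!$. A union bound over levels and over $x$ gives $(d+1)2^L/L!=o(1)$. ∎

**Proof of Theorem 11.** The first time the learner reaches a state $i$, it takes $\lceil32\Delta^{-2}\log(2L/\delta)\rceil$ samples and stores their mean $\hat\mu_i$. We may regard the whole vector $\hat\mu$ as drawn in advance, independently of the learner's coins.

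For each threshold $\vartheta\in\frac\Delta2\mathbb Z\cap[-1,2]$, the learner runs EVAL on both children of the root. It uses the bits $\mathbf 1\{\hat\mu_i\ge\vartheta\}$, translated as in Section 2. Thresholding commutes with min and max, so this decides whether $f_j(\hat\mu)\ge\vartheta$. The learner outputs a move that passes the largest number of thresholds.

With probability at least $1-\delta$, we have $\|\hat\mu-\mu\|_\infty\le\Delta/4$. Each $f_j$ is $1$-Lipschitz in this norm, so the better move then leads by at least $\Delta/2$ under $\hat\mu$. It therefore passes strictly more thresholds. Thus the learner is admissible for every $\tau$.

If $\tau$ satisfies Lemma 10, then Theorem 9 applies to every call, whatever $\hat\mu$ is. There are $O(1)$ calls, and each read takes $O(d)$ rounds. So every instance has

$$\mathbb E_\mu[T]\le Cd^7N^\epsilon\lambda^{\beta d}\theta^{(1-\beta)d}.$$

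Choose $\epsilon$ small and $\theta$ close to $\varphi$. ∎
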